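# Sharp Limits of Cost-Induced Finite- and Fixed-Time Convergence Under a Two-Power State Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vu and Doan place the terms $\|x\|^{2\alpha}$ and $\|x\|^{2\beta}$, $0<\alpha<1<\beta$, in a running cost and derive practical fixed-time convergence on a compact region with a ball removed. This paper determines how far that conclusion can be strengthened. For smooth plants with a controllable linearization and fewer inputs than states, there is a threshold at $\alpha=1/2$. Below it, every attack-free trajectory that starts near the origin and keeps its remaining cost within a constant factor of the optimum reaches the origin in finite time. Above it, no such trajectory does, unless its initial direction is close to the range of the input matrix. For matched nonlinearities, the exact order of the value function near the origin is found. For $\alpha<1/2$, so is the exact order of the worst-case optimal settling time. For matched nonlinearities and unsaturated inputs, the cost gives global fixed-time convergence if and only if there are as many inputs as states. For second-order agents starting at rest, the optimal time to reach radius $r\to0$ from a small error is asymptotic to $\sqrt{2\alpha-1}\ln(1/r)$ when $\alpha>1/2$. Without saturation, the optimal time to reach the unit ball from radius $R\to\infty$ is asymptotic to $\sqrt{2\beta-1}\ln R$.

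**Index Terms**—Controllability index, finite-time convergence, fixed-time convergence, Hamilton–Jacobi–Isaacs equation, input saturation, lower bounds.

## I. Introduction

Finite-time stability requires exact arrival at the equilibrium [3], and fixed-time stability requires an arrival deadline common to all initial states [4]. Optimal controllers with these properties are often obtained inversely, by fitting a cost to a chosen Lyapunov function [5], [6]. Such a cost involves the drift, which is inconvenient when the drift is unknown.

Vu and Doan [1] propose a direct alternative for secure formation control, also used in [2]. They combine the saturation utility of [7] with the state penalty

$$Q(x)=x^\top\mathbf Qx+\kappa_1\|x\|^{2\alpha}+\kappa_2\|x\|^{2\beta},\qquad 0<\alpha<1<\beta, \tag{1}$$

where $\mathbf Q>0$ and $\kappa_1,\kappa_2>0$. On a compact set that excludes a ball around the origin, the Hamilton–Jacobi–Isaacs (HJI) value satisfies $V^*\le\bar c\|x\|^2$, so $Q$ dominates two powers of $V^*$. The resulting deadline depends on that set through $\bar c$, whose evaluation is left open in [1]. The question studied here is what survives when the excluded ball shrinks or the operating region grows.

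The closest direct result is due to Weng, Chitour, and Mason [8]. They prove finite-time convergence of optimal trajectories of integrator chains for convex, weighted-homogeneous penalties whose weights decrease strictly along the chain. Penalty (1) gives all coordinates the same weight, and it is nonconvex for $\alpha<1/2$. Exact arrival is also known for certain higher-order variational problems [9] and for nonsmooth tracking terms [10]. These works do not give the threshold or the rates obtained below.

Two classical ideas guide the proofs. Cheap control separates fast and slow motions [11]. For $p<1$, a narrow pulse can have a prescribed integral and an arbitrarily small $L^p$ cost, which underlies the degeneracy of Sobolev spaces described by Peetre [12].

The paper makes four contributions. Let $\nu$ be the controllability index of the linearization. *First*, for matched nonlinearities, the smallest exponent for which $Q\ge cV^\rho$ holds near the origin, with $V$ the optimal cost, is

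$$\rho_\nu=1-\frac{1-\alpha}{1+\alpha}\,(1-2\alpha)_+^{\nu-1}. \tag{2}$$

*Second*, the threshold $\alpha=1/2$ is established for every smooth plant with a controllable linearization and $\nu\ge2$. It is unaffected by a constant-factor loss of optimality. *Third*, for matched nonlinearities, $\nu\ge2$, and $\alpha<1/2$, the exact settling-time exponent is found. It is strictly better than the one given by the best inequality $Q\ge cV^\rho$. *Fourth*, for matched nonlinearities and $\nu\ge2$, a logarithmic lower bound is proved for large errors even without saturation. Its exact constant is computed for second-order agents.

**Notation:** Norms are Euclidean, $s_+=\max\{s,0\}$, $0^0=1$, and $\mathbf B^\dagger$ is the pseudoinverse. Positive constants $c,C$ may change from line to line. They may depend on the plant, the cost, and fixed parameters such as $K,\mu,\Lambda$ below. The relation $a\asymp b$ means $cb\le a\le Cb$. For a trajectory, $T_r=\inf\{t:\|x(t)\|\le r\}$.

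## II. Preliminaries and Problem Formulation

### A. Preliminaries

Consider the error dynamics

$$\dot x=f(x)+g(x)(u+w),\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subseteq\mathbb R^m, \tag{3}$$

where $w$ collects false data injection (FDI) and matched disturbances. A *trajectory* is a solution with $w=0$ and measurable $u$. Zero attack is admissible, so lower bounds on convergence times also bound the worst case over attacks.

**Assumption 1 (Regularity).** The maps $f,g$ are $C^2$ and $f(0)=0$. The pair $\mathbf A=Df(0)$, $\mathbf B=g(0)$ is controllable, and $\operatorname{rank}\mathbf B=m$.

The index $\nu$ is the least integer for which $[\mathbf B,\dots,\mathbf A^{\nu-1}\mathbf B]$ has rank $n$. Thus $\nu=1$ means $m=n$. Define

$$\mathbf P=\mathbf I-\mathbf B\mathbf B^\dagger,\qquad y=\mathbf Px,\qquad \mathcal C_\Lambda=\{x\ne0:\|x\|\le\Lambda\|y\|\}.$$

The cones $\mathcal C_\Lambda$, $\Lambda\ge1$, exhaust the complement of the range of $\mathbf B$.

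**Assumption 2 (Matched nonlinearities).** One has $f=\mathbf Ax+\mathbf BF(x)$ and $g=\mathbf BG(x)$, where $\|F(x)\|\le C\|x\|$ and $G,G^{-1}$ are bounded.

A *second-order agent* has $x=\operatorname{col}(y,\dot y)$ and $\ddot y=F_0(x)+G_0(x)(u+w)$, with $F_0,G_0$ of class $C^2$ and subject to the same bounds. It satisfies both assumptions with $\nu=2$, and $\mathbf Px$ is identified with its position error.

Two cases are considered.

- In the **saturated case**, Assumption 1 holds, initial states are sufficiently close to the origin, $\mathbb U=\prod_k[-\bar u_k,\bar u_k]$, and
$$\mathcal U(u)=2\sum_k\bar u_kR_k\int_0^{u_k}\tanh^{-1}(s/\bar u_k)\,ds .$$
- In the **unsaturated case**, Assumptions 1 and 2 hold, initial states are arbitrary, $\mathbb U=\mathbb R^m$, and $\mathcal U(u)=u^\top\mathbf Ru$.

Here $\mathbf R=\operatorname{diag}(R_k)>0$. In both cases $\mathcal U(u)\asymp\|u\|^2$ on $\mathbb U$.

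Under Assumption 2, the Brunovský form [13] gives linear coordinates $z$ in which trajectories obey $m$ integrator chains, the longest of length $\nu$:

$$\dot z_{k,1}=v_k,\qquad \dot z_{k,j}=z_{k,j-1},\qquad u=\varphi(z)+\Gamma(z)v. \tag{4}$$

The maps $\varphi,\Gamma$ are $C^1$, $\|\varphi(z)\|\le C\|z\|$, and $\Gamma,\Gamma^{-1}$ are bounded. Write $z_j$ for the vector of all coordinates $z_{k,j}$ of depth $j$.

### B. Problem Formulation

For $\mu\ge1$, let

$$V_\mu(x)=\inf\int_0^\infty\big[Q(x(t))+\mu\,\mathcal U(u(t))\big]dt,\qquad V=V_1,$$

where the infimum is over trajectories from $x$. Then $V\le V_\mu\le\mu V$. Learned policies are not exactly optimal, so the following larger class is used. It is analogous to the quasi-minima of [14].

**Definition 1 (Efficient trajectory).** For $K,\mu\ge1$, a trajectory is *$(K,\mu)$-efficient* if

$$E(t):=\int_t^\infty Q(x(s))\,ds\le KV_\mu(x(t))\qquad\text{for all }t\ge0 .$$

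The word *efficient* refers to an arbitrary fixed pair $(K,\mu)$. Optimal trajectories are $(1,1)$-efficient. A state feedback whose cost is at most $KV(x)$ from every state of an invariant region generates $(K,1)$-efficient trajectories there.

**Lemma 1 (Basic bounds).** In both cases, $V_\mu\le CQ$ and the infimum is attained. Efficient trajectories satisfy $\|\dot y\|\le a\|x\|$ for a constant $a$, and

$$T_r\le C+C\big(\ln[Q(x(0))/r^{2\alpha}]\big)_+ . \tag{5}$$

In the saturated case they tend to zero, and they stay in any given ball about the origin if $x(0)$ is small enough.

*Proof.* Choose $\mathbf L$ with $\mathbf A+\mathbf B\mathbf L$ Hurwitz. Use $u=\mathbf Lx$ in the saturated case and $u=G^{-1}(\mathbf Lx-F)$ in the other. Exponential decay gives $V_\mu\le CQ$.

With saturation, the speed is bounded on bounded sets. Crossing a fixed annulus about the origin therefore requires a fixed positive state cost. This proves confinement and convergence to zero. The bound on $\dot y$ follows from $\mathbf Pg(x)=O(\|x\|)$ and boundedness of $u$. Without saturation, $\dot y=\mathbf P\mathbf Ax$.

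A minimizing sequence has inputs bounded in $L^2$, and its states are bounded and equicontinuous on finite intervals. Along a subsequence the inputs converge weakly and the states converge locally uniformly. The limit is a minimizer, because (3) is affine in $u$ and $\mathcal U$ is convex.

Finally, $E\le CQ=-C\dot E$, so $E(t)\le CQ(x(0))e^{-ct}$. If $\|x\|>r$ on $[t,t+1]$, then $E(t)\ge\kappa_1r^{2\alpha}$. This gives (5). ∎

**Remark 1 (Formations).** The state $x$ may be the stacked coordination error $\chi$ of a formation whose error dynamics satisfy the assumptions above. With common exponents, $\sum_iQ(\chi_i)\asymp Q(\chi)$. Hence any state-feedback protocol whose total cost is within a constant factor of the centralized optimum, from every state, generates efficient trajectories.

## III. Saturation-Aware Value-Function Bounds

### A. The HJI Policy

With $q=g^\top\nabla V^*$, consider

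$$0=Q+\nabla V^{*\top}f+\min_{u\in\mathbb U}\{\mathcal U(u)+q^\top u\}+\frac{q^\top\mathbf S(x)q}{4\gamma^2}. \tag{6}$$

The continuous matrix $\mathbf S\ge0$ collects the weighted adversarial channels. This is the local HJI equation of [1] for a follower of the form (3) that listens only to the leader. Let $u^*(x)$ be the minimizing input.

**Proposition 1 (Efficiency of the HJI policy).** Let $V^*$ be continuous and positive definite. Suppose that away from the origin it is $C^1$ and solves (6), and that $q(x)\to0$ as $x\to0$. In the saturated case, require this near the origin, together with $\mathbf S(0)<\gamma^2\mathbf R^{-1}$. In the unsaturated case, require it globally, together with $\mathbf S\le\theta\gamma^2\mathbf R^{-1}$ for some $\theta<1$.

Then $V\le V^*\le V_\mu$ for some $\mu$, and the trajectories generated by $u^*$ are $(1,\mu)$-efficient.

*Proof.* The minimum in (6) equals $-q^\top\mathbf R^{-1}q/4$, up to an error $O(\|q\|^4)$ in the saturated case. Thus $Q+\nabla V^{*\top}f\ge c\|q\|^2$. For large $\mu$ and all $u\in\mathbb U$, it follows that

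$$\nabla V^{*\top}(f+gu)\ge-Q-\mu\,\mathcal U(u).$$

Integrate along a minimizer for $V_\mu$, up to its first zero or along times at which it tends to zero. This gives $V^*\le V_\mu$.

Under the continuous feedback $u^*$, equation (6) gives $\dot V^*\le-Q-\mathcal U(u^*)$ away from the origin. Hence small solutions remain small and cannot leave the origin. In the unsaturated case, $u^*\in L^2$ and linear growth exclude finite escape. Therefore $\int_t^\infty[Q+\mathcal U(u^*)]\le V^*(x(t))$, which proves the remaining claims. ∎

### B. Exact Order Near the Origin

This subsection concerns the saturated case under Assumption 2. Define $\rho_j$ by (2) with $j$ in place of $\nu$, and set

$$p=2\alpha,\qquad e_j=\rho_j/p,\qquad \sigma_j=1-\rho_j,\qquad N_d(z)=\max_{j\le d}\|z_j\|^{1/e_j}.$$

Then $e_1=1/(1+\alpha)$ and $2e_1-\sigma_1=1$. For $p<1$, the numbers $\sigma_j$ are positive and decreasing, and

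$$pe_j+\sigma_j=1,\qquad e_{j+1}=e_j+\sigma_j=1+(1-p)e_j. \tag{7}$$

**Lemma 2 (Cost of moving a chain).** Let $p<1$ and $d\le\nu$. If $\int_I(Q+\mathcal U)=J$ on an interval $I$, then

$$N_d(z(t))\le C_0\big[N_d(z(t'))+J\big]\qquad\text{for all }t,t'\in I,$$

with a constant $C_0\ge1$. For $d=1$, this holds for every $\alpha\in(0,1)$.

*Proof.* Put $s=N_d(z(t'))+J$. By (4), $\int_I(\|z\|^p+\|v\|^2)\le CJ$. Since

$$\Big|\tfrac d{dt}\|z_1\|^{1+\alpha}\Big|\le(1+\alpha)\|z_1\|^\alpha\|v\|\le\|z\|^p+\|v\|^2,$$

one has $\sup_I\|z_1\|\le Cs^{e_1}$. For $j<d$, induction and (7) give

$$\sup_I\|z_{j+1}\|\le s^{e_{j+1}}+\sup_I\|z_j\|^{1-p}\int_I\|z_j\|^p\le Cs^{e_{j+1}}.\qquad∎$$

The next construction attains this bound. It uses a hierarchy of pulses, which become taller and shorter toward the input.

**Lemma 3 (Nested pulses).** Let $p<1$, $d\le\nu$, and $0<s\le1$. For the subsystem $(z_1,\dots,z_d)$ of (4), any state with $N_d\le s$ can be steered to zero, and reached from zero, in time at most $Cs^{\sigma_d}$, with

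$$\|z_j\|\le Cs^{e_j}\ \ (j\le d),\qquad \|v\|\le Cs^{\alpha/(1+\alpha)},\qquad \int\Big(\sum_{j\le d}\|z_j\|^p+\|v\|^2\Big)\le Cs .$$

*Proof.* Put $a_j=s^{e_j}$ and $\tau_j=s^{\sigma_j}$. Then

$$a_j^p\tau_j=s,\qquad a_j\tau_j=a_{j+1},\qquad a_1^2/\tau_1=s,\qquad \tau_j\le\tau_{j+1}.$$

For a single chain, we show by induction on $d$ that any two points of the box $\{|z_j|\le a_j,\ j\le d\}$ can be joined with the stated bounds. For $d=1$, use a constant input for time $\tau_1$.

For $d>1$, move the first $d-1$ coordinates as follows, using the induction hypothesis for each transfer:

1. Transfer them to $(0,\dots,0,a_{d-1})$ and hold them there, with $v=0$, for time $h_+$.
2. Transfer them to $(0,\dots,0,-a_{d-1})$ and hold them there for time $h_-$.
3. Transfer them to their target.

The three transfers change $z_d$ by an amount that is independent of $h_\pm$ and bounded by $Ca_{d-1}\tau_{d-1}=Ca_d$. The holds add $a_{d-1}(h_+-h_-)$. Some choice $0\le h_\pm\le C\tau_{d-1}$ therefore brings $z_d$ exactly to its target, with $|z_d|\le Ca_d$ throughout. The additional integral is at most $C(a_{d-1}^p+a_d^p)\tau_{d-1}\le Cs$.

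Several chains are run in parallel. A chain that needs less time waits at zero, before or after its transfer. ∎

**Theorem 1 (Exact order of the value function).** In the saturated case under Assumption 2,

$$V(x)\asymp\max_{j\le\nu}\|z_j\|^{2\alpha/\rho_j}=N_\nu(z) \tag{8}$$

near the origin. Consequently, $Q\ge cV^\rho$ holds near the origin for some $c>0$ if and only if $\rho\ge\rho_\nu$.

*Proof.* Suppose first that $p<1$. A finite-cost trajectory tends to zero along a sequence of times, so Lemma 2 gives $N_\nu\le CV$. For the converse, apply Lemma 3 with $d=\nu$ and $s=N_\nu(z)$. For small $s$, both $z$ and $v$ stay small. Thus $u\in\mathbb U$ and $Q+\mathcal U\le C(\|z\|^p+\|v\|^2)$, which gives $V\le Cs$.

Suppose next that $p\ge1$, and put $\bar z=(z_2,\dots,z_\nu)$. The claim becomes $V\asymp\|z_1\|^{1+\alpha}+\|\bar z\|^p$. The lower bound follows from Lemma 2 with $d=1$ and from $\big|\frac d{dt}\|\bar z\|^p\big|\le p\|z\|^p$.

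For the upper bound, steer $z_1$ to zero with a constant $v$ in time $\|z_1\|^{1-\alpha}$. This costs at most $C(\|z_1\|^{1+\alpha}+\|\bar z\|^p)$ and ends at a state of norm at most $C(\|\bar z\|+\|z_1\|^{2-\alpha})$. Now apply $V\le CQ$, noting that $2\alpha(2-\alpha)\ge1+\alpha$ for $1/2\le\alpha<1$.

Finally, (8) gives $V\le C\|x\|^{2\alpha/\rho_\nu}$, and this order is attained when only $z_\nu$ is nonzero. Since $Q\asymp\|x\|^{2\alpha}$, the last assertion follows. ∎

**Remark 2.** Under the hypotheses of Theorem 1 and Proposition 1, the constant $\bar c$ of [1] has exact order $r^{2\alpha/\rho_\nu-2}$ as the excluded radius $r$ tends to zero. If $\nu\ge2$ and $\alpha\le1/2$, then $2\alpha/\rho_\nu\le1$, so the value function is not differentiable at the origin.

### C. The Actuated Directions

For $p>1$ and $\lambda>0$, define

$$\psi_p(\lambda)=\frac{(1+\lambda^2)^{p/2}}{p\lambda},\qquad \psi_p^*=\min_{\lambda>0}\psi_p(\lambda).$$

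The function $\psi_p$ decreases strictly up to $\lambda=(p-1)^{-1/2}$ and increases strictly afterward.

**Lemma 4 (Actuated errors are cheap).** In the saturated case, let $(p,\kappa)=(2\alpha,\kappa_1)$ with $\alpha>1/2$, and let $x\to0$. In the unsaturated case, let $(p,\kappa)=(2\beta,\kappa_2)$ and $\|x\|\to\infty$. Then, for some $M>0$,

$$V_\mu(x)\le\kappa M\|y\|^p+o(\|x\|^p).$$

For a second-order agent, one can take $M=\psi_p^*$.

*Proof.* In either limit, the other two powers in (1), including $\|x\|^2$, are $o(\|x\|^p)$. Set $x^+=\mathbf Px$ in general. For a second-order agent, set instead $x^+=\operatorname{col}(y,-\lambda y)$ with $\lambda=(p-1)^{-1/2}$. In both situations $x^+-x$ lies in the range of $\mathbf B$.

Fix $\tau\in(0,1)$. On $[0,\tau]$, apply $u=\mathbf B^\dagger(x^+-x)/\tau$, premultiplied by $G^{-1}$ in the unsaturated case. In the saturated case this input is feasible for small $x$. Gronwall's inequality gives $\|x(t)\|\le C\|x\|$ on $[0,\tau]$, and hence

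$$x(\tau)=x^++O(\tau\|x\|)+o(\|x\|).$$

The cost of this phase is at most $C\tau\|x\|^p+o(\|x\|^p)$, with $C$ independent of $\tau$. By Lemma 1, the remaining cost is at most $C\|x(\tau)\|^p+o(\|x\|^p)$. Since $\tau$ is arbitrary, the first claim follows.

For a second-order agent, continue instead with the input that enforces $\ddot y=-2\lambda\dot y-\lambda^2y$. The remaining cost is $\kappa\Psi(x(\tau))+o(\|x\|^p)$, where $\Psi$ is the integral of $\|x(t)\|^p$ along this stable linear flow. The function $\Psi$ is continuous and homogeneous of degree $p$. The solution from $x^+$ has position $e^{-\lambda t}y$, so $\Psi(x^+)=\psi_p^*\|y\|^p$. Letting $\tau\to0$ proves the second claim. ∎

## IV. Stability Analysis

The logarithmic lower bounds rest on an invariant bound for the ratio of the remaining cost to the unactuated error.

**Lemma 5 (Ratio barrier).** Let $p>1$, $a>0$, $M'>M>0$, and $\Lambda\ge1$. There are $\varepsilon,C>0$ with the following property. Suppose that a trajectory satisfies $x(0)\in\mathcal C_\Lambda$, $\|\dot y\|\le a\|x\|$ on $[0,\infty)$, and

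$$E_p(t):=\int_t^\infty\|x\|^p\le M\|y(t)\|^p+\varepsilon\|x(t)\|^p\qquad\text{on }[0,t_1]. \tag{9}$$

Then $y\ne0$ on $[0,t_1]$. On that interval, with $\xi=\|x\|/\|y\|$ and $\ell(t)=\ln(\|y(0)\|/\|y(t)\|)$,

$$E_p\le M'\|y\|^p,\qquad \int_0^t\xi^p\le M'p\,\ell(t)+C,\qquad \ell(t)\le C(1+t). \tag{10}$$

*Proof.* Since $\liminf_{t\to\infty}\|x\|=0$ and $\big|\frac d{dt}\|y\|^p\big|\le pa\|x\|^p$, one has $\|y\|^p\le paE_p$. Work on the maximal initial subinterval on which $y\ne0$. There, $h=E_p/\|y\|^p$ satisfies

$$\frac1{pa}\le h\le M+\varepsilon\xi^p,\qquad \dot h=-\xi^p+ph\dot\ell,\qquad |\dot\ell|\le a\xi .$$

Whenever $(M+M')/2\le h\le2M'$, it follows that $\xi^p\ge(M'-M)/(2\varepsilon)$. For small $\varepsilon$, this gives

$$\dot h\le-\xi\,(\xi^{p-1}-2paM')<0 .$$

Also $h(0)\le M+\varepsilon\Lambda^p<M'$ for small $\varepsilon$. Hence $h\le M'$ throughout.

Integrating $\frac d{dt}\ln h\le-\xi^p/M'+p\dot\ell$ gives the second inequality in (10), with constant $M'\ln(paM')$. Young's inequality then yields

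$$p\ell\le\int_0^tpa\xi\le\frac1{2M'}\int_0^t\xi^p+Ct\le\frac{p\ell}2+C(1+t).$$

This proves the third inequality, which prevents $y$ from vanishing at the end of the subinterval. ∎

**Theorem 2 (Threshold for exact convergence).** Consider the saturated case. Assumption 2 is not required.

1. If $\alpha<1/2$ or $\nu=1$, there is $\omega>0$ such that every efficient trajectory with $x(0)$ sufficiently small vanishes for $t\ge C\|x(0)\|^\omega$.
2. If $\alpha>1/2$ and $\nu\ge2$, then for each $\Lambda$, every efficient trajectory with $x(0)\in\mathcal C_\Lambda$ sufficiently small satisfies
$$\|x(t)\|\ge ce^{-Ct}\|x(0)\|\qquad\text{for all }t\ge0 .$$
It never reaches the origin, and $T_r\asymp\ln(1/r)$ as $r\to0$.

*Proof.* For part 1, it suffices to prove $V\le CQ^{1/\rho}$ near zero for some $\rho<1$. Indeed, as in [3], [8], this gives $\dot E\le-cE^\rho$. Hence $E$ vanishes by time

$$CE(0)^{1-\rho}\le C\|x(0)\|^{2\alpha(1-\rho)/\rho}. \tag{11}$$

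If $\nu=1$, Assumption 2 holds near the origin, which is all that the upper bound in Theorem 1 uses.

Let $p=2\alpha<1$ and $r=\|x\|$. Apply Lemma 3 to the linearization, starting from $r^{-3/4}x$, which has norm $r^{1/4}$. For small $r$, this gives a pair $(\hat x,\hat u)$ on $[0,1]$ with

$$\hat x(1)=0,\qquad \|\hat x\|,\|\hat u\|\le1,\qquad \int_0^1\|\hat x\|^p\le Cr^{1/(4e_\nu)}.$$

Apply the feasible input $r^{3/4}\hat u$ to the nonlinear plant from $x$. Since $f+gu=\mathbf Ax+\mathbf Bu+O(\|x\|^2+\|u\|^2)$, Gronwall's inequality gives $x(t)=r^{3/4}\hat x(t)+O(r^{3/2})$ on $[0,1]$. Using $V\le CQ$ at time $1$,

$$V(x)\le C\big(r^{3p/4+1/(4e_\nu)}+r^{3p/2}+r^{3/2}\big).$$

All three exponents exceed $p$, because $1/e_\nu=p/\rho_\nu>p$. This proves part 1.

For part 2, take $p=2\alpha$. Then $\kappa_1E_p\le E\le KV_\mu$. By Lemmas 1 and 4, (9) holds for all times, with a fixed $M$ and any prescribed $\varepsilon$, once $x(0)$ is small enough. The last inequality in (10) gives the lower bound on $\|x(t)\|$, and (5) gives the upper bound on $T_r$. ∎

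For exactly optimal trajectories, (11) is not sharp even with the best exponent $\rho_\nu$. The true settling-time exponent is larger by the factor $1/(1-2\alpha)$.

**Theorem 3 (Exact settling-time exponent).** Consider the saturated case under Assumption 2, with $\nu\ge2$ and $\alpha<1/2$. Let $\mathcal T(r)$ be the supremum of $T_0$ over optimal trajectories with $\|x(0)\|\le r$. Then, as $r\to0$,

$$\mathcal T(r)\asymp r^{\,2\alpha(1-\rho_{\nu-1})/\rho_\nu}.$$

For $\nu=2$, the exponent is $(1-\alpha)/(2-\alpha)$.

*Proof.* Write $p=2\alpha$, $e=e_{\nu-1}$, $\sigma=\sigma_{\nu-1}$, $N=N_{\nu-1}$, and $\eta=z_\nu$. Regard $V$ as a function of $z$, and let $W(\eta)=V(0,\dots,0,\eta)$. The claimed exponent is $\sigma/e_\nu$.

For the lower bound, start from $(0,\dots,0,\eta)$ with $\|x(0)\|=r$, and put $s=W(\eta)\asymp r^{1/e_\nu}$. Lemma 2 gives $\|\dot\eta\|\le\|z_{\nu-1}\|\le Cs^e$. Hence $T_0\ge cs^{e_\nu-e}=cs^\sigma$.

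For the upper bound, let $s$ be small, and let $I$ be the interval on which $s/2\le V\le s$ along an optimal trajectory. It suffices to prove $|I|\le Cs^\sigma$, because summing over dyadic values of $s$ then gives $T_0\le CV(x(0))^\sigma\le Cr^{\sigma/e_\nu}$.

Fix a small $\delta>0$, and call $t\in I$ *quiet* if $N(z(t))<\delta s$. At quiet times, (8) gives $\|\eta\|\asymp s^{e_\nu}$. By Lemma 6 in the Appendix,

$$|W(\eta')-W(\eta)|\le Cs^{1-e_\nu}\|\eta'-\eta\|\qquad\text{if }\|\eta'-\eta\|\le\varepsilon_0\|\eta\|. \tag{12}$$

The constants in (12) and in Steps 1 and 2 do not depend on $\delta$.

*Step 1: comparison of $V$ and $W$.* At a quiet time, put

$$D=V(z)-W(\eta),\qquad s'=\max\{N(z),\|\eta\|^{1/e}\}.$$

Then $s'\le\|z\|^{1/e}$. Also $s'\le\delta s$ for small $s$, since $e_\nu>e$.

Use Lemma 3, with $d=\nu-1$ and $s'$ in place of $s$, to steer $(z_1,\dots,z_{\nu-1})$ to zero. This takes time at most $C(s')^\sigma$ and moves $\eta$ by at most $C(s')^{e_\nu}\le C\delta^{e_\nu}\|\eta\|$. Since $\|\eta\|^p\le(s')^{1-\sigma}$, its cost is at most

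$$Cs'+C\|\eta\|^p(s')^\sigma\le Cs'.$$

By (12) and $e_\nu>1$, the displacement of $\eta$ changes $W$ by at most $Cs^{1-e_\nu}(s')^{e_\nu}\le Cs'$. Hence $D\le Cs'$.

Lemma 3 also steers some state $(0,\dots,0,\eta'')$ to $z$ with the same bounds. Thus $W(\eta'')\le V(z)+Cs'$, and (12) gives $D\ge-Cs'$. Therefore

$$|D|\le C\min\{s,\|z\|^{1/e}\}. \tag{13}$$

*Step 2: length of a quiet interval.* At quiet times, $\|\dot\eta\|\le\|z_{\nu-1}\|\le(\delta s)^{(1-p)e}\|z\|^p$. By (7) and (12), almost everywhere,

$$\Big|\tfrac d{dt}W(\eta)\Big|\le C\delta^{e_\nu-1}\|z\|^p .$$

Along an optimal trajectory, $V$ is the remaining cost, so $\dot V\le-Q\le-c\|z\|^p$. For small $\delta$, (13) now gives

$$\dot D\le-c\|z\|^p\le-c|D|^{1-\sigma}.$$

On a quiet interval $z\ne0$, so $D$ decreases strictly and vanishes at most once. Integrating separately where $D>0$ and where $D<0$, and using $|D|\le Cs$, shows that the interval has length at most $Cs^\sigma$.

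*Step 3: counting.* Put $\delta'=\delta/(2C_0)$, with $C_0$ from Lemma 2. Where $N\ge\delta's$, one has $\|z\|\ge(\delta's)^e$ and hence $Q\ge cs^{1-\sigma}$. The cost on $I$ is at most $s$, so these times have total measure at most $Cs^\sigma$.

Every other time lies in a maximal quiet subinterval of $I$ that contains a point with $N<\delta's$. Unless it is all of $I$, such a subinterval has an endpoint with $N=\delta s$. By Lemma 2, its cost is then at least $\delta's$. There are therefore at most $1/\delta'$ such subintervals, and Step 2 gives $|I|\le Cs^\sigma$. ∎

Consider now large errors. Under Assumption 2, bounded inputs give $\|\dot x\|\le C(1+\|x\|)$, which already excludes a global deadline. The next result shows that, for $\nu\ge2$, the cost excludes it even when the input is unrestricted.

**Theorem 4 (Global fixed-time convergence requires $m=n$).** Consider the unsaturated case.

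1. If $\nu=1$, all efficient trajectories vanish after a time independent of $x(0)$.
2. If $\nu\ge2$, efficient trajectories satisfy $T_1\asymp\ln\|x(0)\|$ as $\|x(0)\|\to\infty$ in any fixed cone $\mathcal C_\Lambda$.

*Proof.* For $\nu=1$, moving to the origin at constant velocity in time $\tau$ costs at most $C\tau Q(x)+C\|x\|^2/\tau$. Optimizing over $\tau$ gives $V_\mu\le C\|x\|\sqrt Q$. Since $\|x\|\le C\min\{Q^{1/(2\alpha)},Q^{1/(2\beta)}\}$,

$$\dot E\le-cE^{2\alpha/(1+\alpha)}-cE^{2\beta/(1+\beta)}.$$

The exponents lie on opposite sides of $1$, so integration gives a uniform deadline.

For $\nu\ge2$, take $p=2\beta$. By Lemma 4, there is $R_0\ge1$ such that the inequality in (9) holds whenever $\|x(t)\|\ge R_0$. For $\|y(0)\|>R_0$, let $t_1$ be the first time at which $\|y\|=R_0$. Lemma 5 gives

$$\ln(\|y(0)\|/R_0)\le C(1+t_1).$$

Since $T_1\ge t_1$, the lower bound follows. The upper bound is (5). ∎

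For second-order agents, the constants in both logarithmic laws can be identified. Define the compact interval

$$\mathcal I_p(K)=\{\lambda>0:\psi_p(\lambda)\le K\psi_p^*\}.$$

**Theorem 5 (Sharp constants for second-order agents).** Consider $(K,\mu)$-efficient trajectories of a second-order agent, with $x(0)$ in a fixed cone $\mathcal C_\Lambda$.

1. In the saturated case with $\alpha>1/2$ and $x(0)$ sufficiently small, every limit point of $\ln(1/r)/T_r$ as $r\to0$ lies in $\mathcal I_{2\alpha}(K)$.
2. In the unsaturated case, every limit point of $\ln\|x(0)\|/T_1$ as $\|x(0)\|\to\infty$ lies in $\mathcal I_{2\beta}(K)$.

For $K=1$, which includes optimal trajectories and the HJI trajectories of Proposition 1, these statements become, respectively,

$$T_r\sim\sqrt{2\alpha-1}\,\ln\frac1r,\qquad T_1\sim\sqrt{2\beta-1}\,\ln\|x(0)\|. \tag{14}$$

*Proof.* Let $p=2\alpha$ in part 1 and $p=2\beta$ in part 2. Lemma 4 permits $M=K\psi_p^*$ in (9). Fix $M'>M$. For a second-order agent, $\xi^2\ge1+\dot\ell^2$. Wherever Lemma 5 applies, (10) and Jensen's inequality therefore give

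$$\Big(1+\frac{\ell(t)^2}{t^2}\Big)^{p/2}\le M'p\,\frac{\ell(t)}t+\frac Ct . \tag{15}$$

Since $p>1$, the ratio $\ell(t)/t$ stays bounded as $t\to\infty$. Each of its limit points $\lambda$ is positive and satisfies $\psi_p(\lambda)\le M'$.

In part 1, the application of Lemma 5 in Theorem 2 gives $\int_0^t\xi^p\le C(1+t)$. Hence the trajectory lies in a fixed cone $\mathcal C_{\Lambda'}$ at arbitrarily late times. Since $x(t)\to0$, Lemma 5 applies from one of these times onward, with the chosen $M'$. A shift of the time origin does not affect limit points. Letting $M'\downarrow M$ shows that all limit points of $t^{-1}\ln(1/\|y(t)\|)$ lie in $\mathcal I_p(K)$.

To pass to $T_r$, note that $\|y(T_r)\|\le r$. Conversely, for late $t$, the bound $E_p\le M'\|y\|^p$ shows that $M'\|y(t)\|^p\le r^p$ implies $T_r\le t+1$. These two facts prove part 1.

In part 2, choose $R_0$ and $t_1$ as in Theorem 4, for the present $M$ and $M'$. Then $t_1\to\infty$ and $\ell(t_1)=\ln\|x(0)\|+O(1)$. Since $E_p(t_1)\le M'R_0^p$,

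$$t_1\le T_1\le t_1+M'R_0^p .$$

Apply (15) at $t_1$, and then let $M'\downarrow M$. Finally, $\mathcal I_p(1)=\{(p-1)^{-1/2}\}$ gives (14). ∎

**Remark 3 (Tuning and the price of speed).** The constants in (14) do not depend on the drift, $\mathbf Q$, $\mathbf R$, $\kappa_1$, $\kappa_2$, or $\gamma$. Increasing $\beta$ makes the approach from large errors slower. Moreover, $\psi_p(\lambda)\ge\lambda^{p-1}/p$, so an asymptotic rate $\lambda$ requires $K\ge\lambda^{p-1}/(p\psi_p^*)$.

No smaller closed interval works in part 1 for all cones. Indeed, for $p=2\alpha$, the inequality $\|x\|^p\ge p\psi_p^*\|y\|^{p-1}\|\dot y\|$ gives $V_\mu\ge\kappa_1\psi_p^*\|y\|^p$. Thus $y(t)=e^{-\lambda t}y(0)$ is $(K,\mu)$-efficient for small $y(0)$ whenever $\psi_p(\lambda)<K\psi_p^*$.

## V. Numerical Illustration

The simulation in [1] uses second-order followers with $\alpha=0.65$ and $\beta=1.35$. This value of $\alpha$ lies above the threshold. The corresponding constants in (14) are approximately $0.548$ and $1.304$.

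The settling times reported there as evidence of a common deadline are within $0.04$ s of a logarithmic law in the initial-error scale $s$:

| $s$ | 0.5 | 1.0 | 1.5 | 2.0 | 2.5 |
|---|---|---|---|---|---|
| Time reported in [1] | 9.53 | 10.05 | 10.33 | 10.55 | 10.76 |
| $10.04+0.75\ln s$ | 9.52 | 10.04 | 10.34 | 10.56 | 10.73 |

This fit is only an illustration. That experiment uses a six-node critic, a time-varying drift, saturation, and moderate errors, so Theorem 5 does not predict its slope.

## VI. Discussion and Limitations

The results are compatible with a deadline on a fixed compact set that excludes the origin. For the plants considered, they show when such a deadline must diverge as the set is enlarged, even with an exact critic and no attack.

At $\alpha=1/2$, Theorem 1 still applies, but efficiency does not decide whether convergence is exact. For $\ddot y=u$ one has $V\ge\kappa_1|y|$. Hence both $y=\varepsilon e^{-t}$ and $y=\varepsilon(1-t)_+^2$ are efficient for small $\varepsilon$ and a suitable $K$. The behavior of exact minimizers at this exponent is not determined here for $\nu\ge2$. The lower bounds also leave out initial directions that approach the range of $\mathbf B$.

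Exact arrival is asserted only without attack. Proposition 1 assumes, as [1] does, that a classical HJI solution exists, while Theorems 1–5 do not need this assumption. No claim is made that a particular learning law produces efficient trajectories, or that the coupled local games on a general graph have a solution.

## VII. Conclusion

For smooth plants with a controllable linearization and fewer inputs than states, the two-power penalty forces exact local convergence of efficient trajectories when $\alpha<1/2$. When $\alpha>1/2$, it prevents exact convergence from initial directions away from the input range. For matched nonlinearities, the value-function order and the settling-time order below the threshold are explicit in terms of the controllability index. For the same plants, the superquadratic term leaves a logarithmic dependence on the initial error even with unlimited input.

## Appendix: Lipschitz Bound in the Deepest Coordinates

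**Lemma 6.** Under the hypotheses of Theorem 3, there is $\varepsilon_0>0$ such that, for small $\eta\ne0$ and $\|\eta'-\eta\|\le\varepsilon_0\|\eta\|$,

$$|W(\eta')-W(\eta)|\le C\|\eta\|^{1/e_\nu-1}\|\eta'-\eta\| .$$

*Proof.* Put $\varepsilon=\|\eta'-\eta\|/\|\eta\|$. By (8) and symmetry, it suffices to prove $W(\eta')\le(1+C\varepsilon)W(\eta)$.

Let $(z,v,u)$ be optimal from $(0,\dots,0,\eta)$. Let $\mathbf M$ act as $\mathbf I+(\eta'-\eta)\eta^\top/\|\eta\|^2$ across the chains of length $\nu$, at every depth and on their inputs, and as the identity on the other chains. Then $\|\mathbf M-\mathbf I\|=\varepsilon$. For a constant $b\ge1$ chosen below, put $\theta=1-b\varepsilon$ and

$$z_j'(t)=\theta^{\nu-j}\mathbf Mz_j(\theta t),\qquad v'(t)=\theta^\nu\mathbf Mv(\theta t).$$

This solves the chain equations (4) from $(0,\dots,0,\eta')$. The slowing of time will keep the input feasible.

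Compare primed quantities at time $t$ with unprimed quantities at time $\theta t$. One has $\|z'-z\|\le Cb\varepsilon\|z\|$ and

$$u'-\theta^\nu u=\varphi(z')-\theta^\nu\varphi(z)+\theta^\nu\big[\Gamma(z')\mathbf M-\Gamma(z)\big]v .$$

Since $\|v\|\le C(\|u\|+\|z\|)$ is bounded,

$$\|u'-\theta^\nu u\|\le C\varepsilon(\|u\|+b\|z\|), \tag{16}$$

with $C$ independent of $b$. If $\|z\|\le1/b$, the right side is at most $C_1\varepsilon$, with $C_1$ independent of $b$. Fix $b\ge\max\{1,2C_1/\min_k\bar u_k\}$. By Lemma 1, $\|z\|\le1/b$ along the whole trajectory once $\eta$ is small.

If $|u_k|\ge\bar u_k/2$, then

$$|u_k'|\le(1-b\varepsilon)|u_k|+C_1\varepsilon\le|u_k|,$$

so this channel remains feasible and its cost does not increase.

If $|u_k|<\bar u_k/2$, then $|u_k'|\le3\bar u_k/4$ for small $\varepsilon_0$. On this range, the derivative of the $k$th term of $\mathcal U$ is bounded by a constant times the magnitude of its argument. By (16), that term increases by at most $C\varepsilon(\|u\|^2+\|z\|^2)$.

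Finally, $\|x'-x\|\le C\varepsilon\|x\|$ gives $Q(x')\le(1+C\varepsilon)Q(x)$. The running cost thus grows by a factor of at most $1+C\varepsilon$, and the time change contributes the factor $1/\theta$. Integration proves the claim. ∎
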